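# A Short Proof of the Robustness of Blind Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schell proved that a blind inversion map built from second- and third-order signature moments is stable when the sources become dependent and the mixing becomes nonlinear. We give a short, self-contained proof of this theorem. Undoing one index of the third-order moment tensor replaces the eigenvector perturbation analysis, and Fubini's theorem replaces the estimates in $p$-variation. The moduli of continuity also improve: the exponent rises from $1/2$ to $1$ for linear mixing, and from below $1/4$ to above $1/2$ in general.

## 1. Introduction

Blind source separation is the following task:

$$\text{given the law of } X=f(S),\text{ with } f \text{ and } S \text{ unknown, find } S \text{ up to the order and scale of its components.}$$

Independent component analysis (ICA) solves it when $f$ is linear and the components of $S$ are independent and non-degenerate [7]. Schell [15] studied stochastic processes $S$ for which these assumptions hold only approximately. His main result [15, Theorem 5.12] says that a certain inversion map is continuous at every ideal pair $(S,f)$, with an explicit modulus.

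The proof in [15], the only one we know, has three parts. The first contracts the moment tensors to a single matrix, tunes the gaps in its spectrum, and applies an eigenvector perturbation theorem of Karow and Kressner [11]. The second treats nonlinear mixing by Young integration and $p$-variation interpolation. The third bounds the resulting constants uniformly near the ideal pair. Other stability results for ICA [2, 4] and for tensor decompositions [1, 5] concern different estimators or perturbations; see Appendix B.

Our proof is modelled on a classical computation.

**Example 1.1 (The Exact Case).** Let $D=\sum_\ell t_\ell\, e_\ell^{\otimes3}$, and let $G$ be an orthogonal matrix with $(G^{\otimes3}D)_{ijk}=0$ whenever $i\ne j$. Applying $G^{-1}$ to the third index gives
$$t_\ell\,G_{i\ell}G_{j\ell}=0\qquad(i\neq j).$$
So each column with $t_\ell\ne0$ has a single non-zero entry. If at most one $t_\ell$ vanishes, then $G$ is a signed permutation matrix. ◆

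This computation tolerates errors, and it involves no spectral gap. After recalling the setting (Section 2), we bound the effect of a nonlinearity on the moments (Lemma 3.1) and make Example 1.1 quantitative (Lemma 4.1 and Proposition 4.3). The robustness theorem follows (Theorem 4.5). Since we compare every source directly with the ideal one, no constants have to be controlled over a neighbourhood.

Proposition 4.3 also gives a dimension-free form of Schell's blind inversion theorem (Theorem 4.4). Appendix A recovers his constants from it and shows that they require the normalisation made at the start of his proof.

**Convention 1.2.** We identify a process with its law $\mu$, and write $g\mu$ for the law of its image under $g:\mathbb R^d\to\mathbb R^d$. The Frobenius norm of a matrix or tensor is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\kappa_2$ is the spectral condition number. The seminorm $\|\cdot\|_\times$ is the Frobenius norm of the entries whose first two indices differ. We write $\mathrm M_d$ for the invertible monomial matrices and $\mathrm P_d^\pm$ for the signed permutation matrices.

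## 2. Signals, Causes and Their Inversion

The definitions in this section are those of [15], in tensor notation.

### 2.1. Signature Moments

Let $\mathfrak D$ be the set of laws of absolutely continuous random paths $x:[0,1]\to\mathbb R^d$. Put
$$\sigma_m(x)=\int_{0<t_1<\dots<t_m<1}\dot x_{t_1}\otimes\dots\otimes\dot x_{t_m}\,dt,\qquad Z_\mu=\int\sigma_2\,d\mu,\qquad T_\mu=\int\sigma_3\,d\mu .$$
We write $[\mu]=(Z_\mu,T_\mu)$ and give such pairs the norm $(\|Z\|^2+\|T\|^2)^{1/2}$. By multilinearity,
$$Z_{G\mu}=GZ_\mu G^\top,\qquad T_{G\mu}=G^{\otimes3}T_\mu\qquad(G\in\mathbb R^{d\times d}).$$
The symmetric part $C_\mu$ of $Z_\mu$ equals $\frac12\int(x_1-x_0)^{\otimes2}d\mu$, so it is positive semidefinite.

Let $\dot{\mathfrak D}$ consist of those $\mu$ for which $[\mu]$ exists and every $(Z_\mu)_{ii}$ is positive. For such $\mu$, let $N_\mu$ be the diagonal matrix with entries $(Z_\mu)_{ii}^{1/2}$, and let $\bar\mu=N_\mu^{-1}\mu$. Put
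$$t_\ell=(T_{\bar\mu})_{\ell\ell\ell},\qquad D_\mu=\sum_\ell t_\ell\,e_\ell^{\otimes3},$$
and let $\tau(\mu)$ be the second smallest of $|t_1|,\dots,|t_d|$. (If $d=1$, put $\tau(\mu)=1$.) The *ICA-premetric* and the *IC-defect* are
$$\delta(\mu,\mu')=\big\|[N_\mu^{-1}\mu']-[\bar\mu]\big\|,\qquad \delta_\perp(\mu)=\big\|[\bar\mu]-(I,D_\mu)\big\| .$$
The ideal sources form the set $\mathscr S_\star=\{\mu\in\dot{\mathfrak D}:\delta_\perp(\mu)=0,\ \tau(\mu)>0\}$.

### 2.2. The Topology on Causes

Fix $\beta\in(5/2,3)$, and put $\alpha=3-\beta$ and $q=\beta-2=1-\alpha$. Fix $K<\infty$ and a set $\mathfrak S\subseteq\dot{\mathfrak D}$ such that
$$\int\operatorname{length}(x)^\beta\,\mu(dx)\le K\qquad(\mu\in\mathfrak S).$$
Every core-integrable set in the sense of [15] has this property.

Let $\mathcal E$ be the set of *causes* $(\mu,f)$ with $\mu\in\mathfrak S$ and $f$ a $C^1$-diffeomorphism of $\mathbb R^d$. It carries the premetric
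$$\mathsf d\big((\mu,f),(\mu',f')\big)=\delta(\mu,\mu')+\bar d(f,f'),\qquad \bar d(f,f')=\min\big\{(1+\|R\|_\infty)\|\nabla R\|_\infty,\,1\big\},$$
where $R=f^{-1}\circ f'-\mathrm{id}$ and $\|\nabla R\|_\infty=\sup_u\|\nabla R(u)\|_2$. A subset of $\mathcal E$ is open if it contains a $\mathsf d$-ball about each of its points.

The causal space of [15] contains $\mathcal E$ as an open subspace, so continuity at a point of $\mathcal E$ can be checked within $\mathcal E$. The ideal causes are $\mathscr I=(\mathscr S_\star\cap\mathfrak S)\times\mathrm{GL}_d$.

### 2.3. The Inversion Map

Fix $\kappa_0\ge1$, and let $\Xi$ be the set of matrices $\theta$ with unit rows and $\kappa_2(\theta)\le\kappa_0$. It contains $I$. It is compact, since for matrices with unit rows the constraint is the closed condition $s_{\max}(\theta)\le\kappa_0\,s_{\min}(\theta)$ on singular values.

For $\chi\in\dot{\mathfrak D}$ with $C_\chi$ invertible, put $W=C_\chi^{-1/2}$ and
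$$\phi_\chi(\theta)=\|Z_{\theta W\chi}\|_\times^2+\|T_{\theta W\chi}\|_\times^2,\qquad \hat\Phi(\chi)=\Big(\operatorname*{arg\,min}_{\theta\in\Xi}\phi_\chi(\theta)\Big)W .$$
On other signals $\hat\Phi$ may be defined arbitrarily. The contrast in [15] first normalises $\theta W\chi$. This changes nothing on $\Xi$, because $C_{\theta W\chi}=\theta\theta^\top$ has unit diagonal.

The function $\phi_\chi$ is continuous, and both $\phi_\chi$ and $\Xi$ are invariant under signed permutations of the rows. Therefore
$$\hat\Phi(\chi)\text{ is non-empty and compact, and }\ \mathrm P_d^\pm\,\hat\Phi(\chi)=\hat\Phi(\chi).\tag{1}$$

Robustness concerns two maps on causes. The first is $\mathfrak I(\mu,f)=\hat\Phi(f\mu)$, whose values are compared in the Hausdorff distance $\mathfrak d$. The second is the *deviance*
$$\partial(\mu,f)=\sup_{B\in\mathfrak I(\mu,f)}\ \inf_{M\in\mathrm M_d,\ v\in\mathbb R^d}\ \sup_{u}\ \frac{|Bf(u-v)-Mu|}{|Mu|},$$
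where $u\ne0$ and $u-v$ lies in the spatial support of $\mu$. We shall bound the quotient for all $u\neq0$, so the support plays no role.

## 3. Signature Moments Under Nonlinear Distortion

Let $\psi(s)=\min\{s,s^q\}$. For a $C^1$ map $g=\mathrm{id}+R$ on $\mathbb R^d$, put
$$\lambda(g)=\sup_{u\ne w}\frac{|R(u)-R(w)|}{\psi(|u-w|)}\in[0,\infty].$$

**Lemma 3.1.** *The following hold.*

(i) *If $\bar d(f,f')<1$, then $\lambda(f^{-1}\circ f')\le2\,\bar d(f,f')^q$.*

(ii) *$\lambda(g\circ g')\le\lambda(g)+(1+\lambda(g))\,\lambda(g')$ whenever $\lambda(g)$ and $\lambda(g')$ are finite.*

(iii) *If $\mu\in\mathfrak S$ and $\lambda(g)\le1$, then $[g\mu]$ exists, and both $\|Z_{g\mu}-Z_\mu\|$ and $\|T_{g\mu}-T_\mu\|$ are at most $7(1+K)\lambda(g)$.*

*Proof.* (i) Let $R=f^{-1}\circ f'-\mathrm{id}$, $a=\|\nabla R\|_\infty$, $b=\|R\|_\infty$ and $r=a(1+b)<1$. With $s=|u-w|$ we have $|R(u)-R(w)|\le\min\{as,2b\}$. This minimum is at most $as\le r^qs$. It is also at most $(as)^q(2b)^{1-q}\le2r^qs^q$, because $1-q\le q$.

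(ii) We have $g\circ g'-\mathrm{id}=(g-\mathrm{id})\circ g'+(g'-\mathrm{id})$. The map $g'$ is $(1+\lambda(g'))$-Lipschitz, and $\psi$ is increasing with $\psi(cs)\le c\,\psi(s)$ for $c\ge1$. Hence $\lambda(g\circ g')\le\lambda(g)(1+\lambda(g'))+\lambda(g')$.

(iii) Let $x$ have length $V$, and put $z=R\circ x$ and $y=g\circ x=x+z$. Then $y$ has length at most $2V$, and every increment of $z$ has norm at most $\lambda(g)V^q$. Telescoping gives
$$\sigma_3(y)-\sigma_3(x)=\int_{t_1<t_2<t_3}\big(\dot z_{t_1}\otimes\dot y_{t_2}\otimes\dot y_{t_3}+\dot x_{t_1}\otimes\dot z_{t_2}\otimes\dot y_{t_3}+\dot x_{t_1}\otimes\dot x_{t_2}\otimes\dot z_{t_3}\big)\,dt .$$
In each term, integrate the variable of $\dot z$ first. This turns $\dot z$ into an increment of $z$. For instance, the middle term becomes $\int_{s<t}\dot x_s\otimes(z_t-z_s)\otimes\dot y_t\,ds\,dt$. Order two is treated in the same way, and we obtain
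$$\|\sigma_3(y)-\sigma_3(x)\|\le(4+2+1)\,\lambda(g)V^{2+q},\qquad\|\sigma_2(y)-\sigma_2(x)\|\le(2+1)\,\lambda(g)V^{1+q}.$$
Both powers of $V$ are at most $1+V^\beta$. Now integrate against $\mu$. ∎

## 4. Stability of the Inversion Map

### 4.1. Rounding an Orthogonal Matrix

For a matrix $G$ with columns $g_1,\dots,g_d$, put
$$h(G)=\Big(\sum_{\ell\ge2}\|g_\ell g_\ell^\top\|_\times^2\Big)^{1/2}.$$
The first column is left out because one $t_\ell$ may vanish. We use Birkhoff's theorem [3]: every doubly stochastic matrix is a convex combination of permutation matrices.

**Lemma 4.1.** *For every orthogonal matrix $Q$ there is $P\in\mathrm P_d^\pm$ with $\|Q-P\|\le2h(Q)$.*

*Proof.* The matrix $p_{i\ell}=Q_{i\ell}^2$ is doubly stochastic, and
$$h(Q)^2=\sum_{\ell\ge2}\sum_ip_{i\ell}(1-p_{i\ell}).$$
Apply Birkhoff's theorem to the first factor $p_{i\ell}$. It shows that $h(Q)^2$ is a weighted average of the sums $\sum_{\ell\ge2}(1-p_{\pi(\ell)\ell})$ over permutations $\pi$, so one of these sums is at most $h(Q)^2$.

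After a signed permutation of the rows, we may thus assume that every $Q_{\ell\ell}\ge0$ and that $s:=\sum_{\ell\ge2}(1-p_{\ell\ell})\le h(Q)^2$. Then $1-p_{11}=\sum_{\ell\ge2}p_{1\ell}\le s$, and
$$\|Q-I\|^2=2\sum_\ell(1-Q_{\ell\ell})\le2\sum_\ell(1-p_{\ell\ell})\le4s.\qquad∎$$

**Remark 4.2.** Birkhoff's theorem only improves a constant. The entries $p_{i\ell}>\frac12$ lie in distinct rows and columns, hence on the graph of some permutation $\pi$. Then
$$\sum_ip_{i\ell}(1-p_{i\ell})\ge1-\max_ip_{i\ell}\ge\tfrac12(1-p_{\pi(\ell)\ell})$$
for every $\ell$, which gives the lemma with $2\sqrt2$ in place of $2$. ◆

### 4.2. Blind Inversion for Dependent Sources

In the next statement, $N$ and $D$ need not be $N_\zeta$ and $D_\zeta$. This freedom lets us measure a perturbed source against the ideal one.

**Proposition 4.3.** *Let $\zeta\in\dot{\mathfrak D}$, let $A\in\mathrm{GL}_d$, and let $N$ be a positive diagonal matrix. Let $D=\sum_\ell t_\ell e_\ell^{\otimes3}$, where $|t_\ell|\ge\tau>0$ for all but at most one $\ell$. Suppose that, for some $\eta\in[0,\frac14]$,*
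$$\big\|[N^{-1}\zeta]-(I,D)\big\|\le\eta,\qquad\delta_\perp(\zeta)\le\eta,\qquad\kappa_2(C_{\bar\zeta})\le\kappa_0^2 .$$
*Then every $B\in\hat\Phi(A\zeta)$ has the form*
$$B=(I+F)\,PN^{-1}A^{-1}\quad\text{with}\quad P\in\mathrm P_d^\pm,\qquad\|F\|\le\Big(6+\frac{4+2\eta}{\tau}\Big)\frac{\eta}{1-\eta}.$$

*Proof.* Number the components so that $|t_\ell|\ge\tau$ for $\ell\ge2$. Write $\hat\eta=\eta/(1-\eta)$, $\chi=A\zeta$, $\nu=N^{-1}\zeta$, $C=C_\nu$ and $G=BAN$, so that $B\chi=G\nu$. Since $\|C-I\|\le\eta$, both $C$ and $C_\chi$ are positive definite.

*Step 1: the contrast is small.* The matrix $\theta_0=(WAN_\zeta)^{-1}$ satisfies $\theta_0W\chi=\bar\zeta$, and hence $\theta_0\theta_0^\top=C_{\bar\zeta}$. So $\theta_0\in\Xi$ and $\phi_\chi(\theta_0)\le\delta_\perp(\zeta)^2\le\eta^2$. The minimiser $BW^{-1}$ obeys the same bound. Since $H:=C_{G\nu}=GCG^\top$ has unit diagonal, we get
$$\|H-I\|\le\eta,\qquad\|G^{\otimes3}T_\nu\|_\times\le\eta .$$

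*Step 2: $G$ is nearly orthogonal.* The matrix $Q=H^{-1/2}GC^{1/2}$ is orthogonal. Hence $\|G\|_2$ and $\|G^{-1}\|_2$ are at most $m:=\sqrt{(1+\eta)/(1-\eta)}\le\frac32$. We have
$$G-Q=\big((H^{1/2}-I)Q-Q(C^{1/2}-I)\big)C^{-1/2}.$$
Each eigenvalue $x$ of $H$ or $C$ is at least $1-\eta$, so $|\sqrt x-1|\le|x-1|/(2\sqrt{1-\eta})$. Therefore $\|G-Q\|\le\hat\eta$.

*Step 3: undo the third index.* As in Example 1.1,
$$\sum_\ell t_\ell\,g_\ell\otimes g_\ell\otimes e_\ell=(I\otimes I\otimes G^{-1})\,G^{\otimes3}T_\nu-(G\otimes G\otimes I)(T_\nu-D).$$
Take $\|\cdot\|_\times$ of both sides. Since $I\otimes I\otimes G^{-1}$ leaves the first two indices alone,
$$\tau\,h(G)\le m\eta+m^2\eta=\big(\sqrt{1-\eta^2}+1+\eta\big)\hat\eta\le(2+\eta)\hat\eta .$$

Corresponding columns $g$ of $G$ and $u$ of $Q$ satisfy $\|gg^\top-uu^\top\|\le(m+1)|g-u|$. Thus $h(Q)\le h(G)+\frac52\hat\eta$, and Lemma 4.1 gives $P\in\mathrm P_d^\pm$ with
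$$\|G-P\|\le\hat\eta+2h(Q)\le6\hat\eta+2h(G).$$
Put $F=GP^\top-I$. ∎

With $M=PN^{-1}$ and $E=M^{-1}FM$, the conclusion can be written as
$$B=(I+F)MA^{-1}=M(I+E)A^{-1},\qquad\|M\|=\|N^{-1}\|,\qquad\|E\|\le\kappa_2(N)\|F\|.\tag{2}$$

**Theorem 4.4 (Blind Inversion).** *Let $\zeta\in\dot{\mathfrak D}$ satisfy $\tau(\zeta)>0$, $\kappa_2(C_{\bar\zeta})\le\kappa_0^2$ and $\delta:=\delta_\perp(\zeta)\le\frac14$. Put*
$$\omega=\Big(6+\frac{4+2\delta}{\tau(\zeta)}\Big)\frac\delta{1-\delta}.$$
*For $A\in\mathrm{GL}_d$, every $B\in\hat\Phi(A\zeta)$ equals $M(I+E)A^{-1}$, where $M\in\mathrm M_d$ and*
$$\|E\|\le\kappa_2(N_\zeta)\,\omega,\qquad\|B-MA^{-1}\|\le\omega\,\|MA^{-1}\| .$$
*Moreover, $\partial(\zeta,A)\le\omega$.*

*Proof.* Apply Proposition 4.3 with $N=N_\zeta$, $D=D_\zeta$ and $\eta=\delta$, and use (2). For the deviance, take $v=0$. ∎

For $\zeta\in\mathscr S_\star$ this gives exact inversion: $\emptyset\ne\hat\Phi(A\zeta)A\subseteq\mathrm M_d$. It also gives identifiability. Indeed, if $A\zeta=A'\zeta'$ with $\zeta,\zeta'\in\mathscr S_\star$ and $A,A'\in\mathrm{GL}_d$, then $BA$ and $BA'$ are monomial for any $B\in\hat\Phi(A\zeta)$, so $\zeta'\in\mathrm M_d\,\zeta$.

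### 4.3. The Robustness Theorem

We now assume $\kappa_0>1$. In [15], $\kappa_0=b+\Delta_\kappa$ with $b\ge1$ and $\Delta_\kappa>0$, and ideal sources must satisfy $\kappa_2(C_{\bar\mu})\le b^2$. The last condition is automatic, because $C_{\bar\mu}=I$ on $\mathscr S_\star$.

Parts (i)–(iii) below are [15, Theorem 5.12], and part (iv) strengthens them.

**Theorem 4.5 (Robustness).** *Let $\mathfrak c_\star=(\mu_\star,A)\in\mathscr I$.*

(i) *The maps $\mathfrak I$ and $\partial$ are continuous at $\mathfrak c_\star$.*

(ii) *There are explicit constants $\tilde c_0,\dots,\tilde c_4>0$, depending only on $\mu_\star$, $K$, $\beta$ and $\kappa_0$, with the following property. Let $\varepsilon>0$, and let $\mathfrak c=(\mu,f)\in\mathcal E$ satisfy*
$$\mathsf d(\mathfrak c_\star,\mathfrak c)<\tilde\delta:=\min\Big\{\tilde c_0,\ \Big(\frac{\tilde c_1\varepsilon}{\tilde c_2+\varepsilon}\Big)^{2/\alpha}\Big\}.$$
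*Then every $B\in\mathfrak I(\mathfrak c)$ equals $M(I+E)A^{-1}$ with $M\in\mathrm M_d$, $\|M\|\le\tilde c_3$ and $\|E\|\le\varepsilon$. Moreover,*
$$\partial(\mathfrak c)\le\tilde c_4\big(\varepsilon+(1+\varepsilon)\,\bar d(A,f)\big).$$

(iii) *If $f=A$, then* (ii) *holds for all $\mu\in\mathfrak D$ with $\delta(\mu_\star,\mu)<\tilde\delta$, with $\alpha=1$ and with constants independent of $K$ and $\beta$.*

(iv) *The radius $\tilde\delta$ may be enlarged to $\min\{\tilde c_0,(\tilde c_1\varepsilon)^{1/(1-\alpha)}\}$ in* (ii) *and to $\min\{\tilde c_0,\tilde c_1\varepsilon\}$ in* (iii).

*Proof.* Put $N=N_{\mu_\star}$, $D=D_{\mu_\star}$, $\kappa=\kappa_2(N)$ and
$$\Gamma=12+\frac9{\tau(\mu_\star)},\qquad L=7(1+K)(1+\|N^{-1}\|_2)^3,\qquad\rho_0=\min\Big\{\frac16,\frac{\kappa_0-1}2\Big\}.$$
We measure a cause $\mathfrak c=(\mu,f)$ by
$$\rho=\rho(\mathfrak c)=\delta(\mu_\star,\mu)+L\,\lambda(A^{-1}f).$$
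In Steps 1 and 2 we assume $\rho\le\rho_0$.

*Step 1: the demixing matrices.* Let $\zeta=(A^{-1}f)\mu$, so that $f\mu=A\zeta$. Lemma 3.1(iii) gives
$$\big\|[N^{-1}\zeta]-(I,D)\big\|\le\rho .$$
In particular, the diagonal entries of $Z_{N^{-1}\zeta}$ are at least $\frac56$. Passing from $N^{-1}\zeta$ to $\bar\zeta$ therefore multiplies each moment by at most $(6/5)^{3/2}<\frac32$. Hence $\delta_\perp(\zeta)\le\eta:=\frac32\rho\le\frac14$. Also $\eta/(1-\eta)\le2\rho$, and
$$\kappa_2(C_{\bar\zeta})\le\frac{1+\eta}{1-\eta}\le1+4\rho\le\kappa_0^2 .$$
By Proposition 4.3, every $B\in\mathfrak I(\mathfrak c)$ has the form (2) with
$$\|F\|\le\Gamma\rho,\qquad\|E\|\le\kappa\Gamma\rho.\tag{3}$$

So every point of $\mathfrak I(\mathfrak c)$ lies within $\Gamma\rho\,\|(AN)^{-1}\|_2$ of the orbit $\mathrm P_d^\pm(AN)^{-1}$. By (1), every point of the orbit lies within the same distance of $\mathfrak I(\mathfrak c)$. The case $\rho=0$ shows that the orbit is $\mathfrak I(\mathfrak c_\star)$. Thus
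$$\mathfrak d\big(\mathfrak I(\mathfrak c_\star),\mathfrak I(\mathfrak c)\big)\le\Gamma\rho\,\|(AN)^{-1}\|_2.\tag{4}$$

*Step 2: the deviance.* Write $A^{-1}f=\mathrm{id}+R$ and $a=\|\nabla R\|_\infty$. Then $a\le\lambda(A^{-1}f)\le\rho<1$, and so also $a\le\bar d(A,f)$. Take $v=-f^{-1}(0)$. Then $R(-v)=v$, and
$$A^{-1}f(u-v)=u+w,\qquad w=R(u-v)-R(-v),\qquad|w|\le a|u| .$$
By (2), $Bf(u-v)-Mu=FMu+(I+F)Mw$. Since $|Mw|\le\kappa a|Mu|$, we obtain
$$\partial(\mathfrak c)\le\Gamma\rho+\kappa(1+\Gamma\rho)\min\{\rho,\bar d(A,f)\}.\tag{5}$$

*Step 3: continuity.* By (4) and (5), part (i) follows if each set $\{\rho<c\}$ is open. Let $(\mu,f)$ lie in such a set, and let $\mathsf d((\mu,f),(\mu',f'))<r<1$. Any two norms on the moment pairs are equivalent, so $\delta(\mu_\star,\mu')\le\delta(\mu_\star,\mu)+c'r$, with $c'$ depending only on $\mu_\star$ and $\mu$. By Lemma 3.1(i) and (ii),
$$\lambda(A^{-1}f')\le\lambda(A^{-1}f)+2\big(1+\lambda(A^{-1}f)\big)r^q .$$
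Hence $\rho(\mu',f')<c$ once $r$ is small enough.

*Step 4: the constants.* If $r=\mathsf d(\mathfrak c_\star,\mathfrak c)<1$, then Lemma 3.1(i) gives $\rho\le r+2Lr^q\le3Lr^q$. Choose
$$\tilde c_0=\Big(\frac{\rho_0}{3L}\Big)^{1/q},\qquad\tilde c_1=\frac1{3L\kappa\Gamma},\qquad\tilde c_2=1,\qquad\tilde c_3=\|N^{-1}\|,\qquad\tilde c_4=\kappa .$$
If $r<\tilde c_0$ and $r^q\le\tilde c_1\varepsilon$, then $\rho\le\rho_0$ and $\kappa\Gamma\rho\le\varepsilon$. The conclusions of (ii) now follow from (2), (3) and (5), on the ball given in (iv). This ball contains the one in (ii), because $r^q\le r^{\alpha/2}$ for $r<1$.

If $f=A$, then $\zeta=\mu$ and $\rho=r$, and Lemma 3.1 is not needed. The same argument, with $3L$, $q$ and $\alpha$ each replaced by $1$, proves (iii) and the rest of (iv). ∎

## Appendix A. Comparison of Constants

This appendix is not needed for Theorem 4.5. It relates Theorem 4.4 to [15, Theorem 5.8].

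Let $d\ge2$, let $C_\zeta$ be invertible, and let $\kappa_2(C_{\bar\zeta})\le\kappa_0^2$. Suppose that the entries $t_2,\dots,t_d$ of $D_\zeta$ are non-zero. The constants in [15] are governed by the following number, written $k_dr_0$ there:
$$\Omega=\kappa_0\Big(\sum_{\ell\ge2}\frac{(\ell-1)^2}{t_\ell^2}\Big)^{1/2}\Big[a\big(1+\kappa_0+(1+\xi d)\kappa_0k\big)+k\|D_\zeta\|\Big].$$
Here $a=(\operatorname{tr}C_\zeta/d)^{1/2}$, $k=\kappa_2(C_\zeta)^{1/2}$ and $\xi=\|T_{WA\zeta}\|$.

Write $\delta=\delta_\perp(\zeta)$ and $\hat\delta=\delta/(1-\delta)$. The hypothesis in [15] is that $\delta<1$ and $\hat\delta\le1/((1+\sqrt5)\Omega)$. The conclusion bounds $\|E\|$ by $2d\Omega\hat\delta$, and bounds the relative error and the deviance by $\sqrt d\,k$ times this number. The proof there begins by rescaling to $N_\zeta=I$, which makes $a=1$.

**Corollary A.1.** *These bounds hold whenever $a\ge1$. They hold for every $a$ if $a$ is replaced by $\max\{a,1\}$ in $\Omega$.*

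*Proof.* Let $\tau=\min_{\ell\ge2}|t_\ell|\le\tau(\zeta)$. The square root in $\Omega$ is at least $1/\tau$, and $\|D_\zeta\|\ge\tau$. So $\Omega\ge1$ and $\delta\le1/(2+\sqrt5)<\frac14$, and Theorem 4.4 applies.

The matrix $\theta_0$ from the proof of Proposition 4.3 satisfies $\|\theta_0\|_2^3\le(5/4)^{3/2}<2$. Hence $\tau\le\|T_{\bar\zeta}\|\le2\xi\le\xi d$, and therefore $\Omega\ge k(2+1/\tau)$. In particular, $\delta\le\tau$. Finally, $\kappa_2(N_\zeta)\le k$, since the diagonal entries of $C_\zeta$ lie between its extreme eigenvalues. Altogether,
$$\omega\le\kappa_2(N_\zeta)\,\omega\le k(8+4/\tau)\hat\delta\le4\Omega\hat\delta\le2d\Omega\hat\delta.\qquad∎$$

**Remark A.2.** Some normalisation of $a$ is necessary. Let $d=2$, and let $\mu$ be the law of $t\mapsto tY$, where $Y_1,Y_2$ are independent and centred, with variance $2$ and third moment $6\epsilon>0$. Then $[\mu]=(I,\epsilon(e_1^{\otimes3}+e_2^{\otimes3}))$. Take $A=I$ and $\zeta=\epsilon Q\mu$, where $Q$ is the rotation by $\pi/6$.

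As $\epsilon\to0$, the numbers $a$, $\xi$, $|t_1|$ and $|t_2|$ are of exact order $\epsilon$, and $k=1$. So $\Omega$ stays bounded, while $\delta\to0$. However, Proposition 4.3 applied to $(\mu,\epsilon Q)$ gives $\hat\Phi(\zeta)=\epsilon^{-1}\mathrm P_2^\pm Q^\top$. The relative distance of these matrices from $\mathrm M_2$ is positive and does not depend on $\epsilon$. ◆

## Appendix B. Related Work

The framework and the statement of Theorem 4.5(i)–(iii) are due to Schell [15]. We also keep several of his devices: absorbing the nonlinearity into the source, interpolating between $\|R\|_\infty$ and $\|\nabla R\|_\infty$, testing the contrast at $\theta_0$, using the symmetry (1), and recentring at $f^{-1}(0)$.

Example 1.1 is the type of identifiability computation that underlies joint diagonalisation of cumulant slices [6, 8, 13]. Passing to the doubly stochastic matrix $(Q_{i\ell}^2)$ goes back at least to Hoffman and Wielandt [10], and Comon [7] used it for ICA contrasts. Lemma 4.1 is closest to a lemma of Zhai, Yang, Liao, Wright and Ma [16, Section 2.2]. They show that an orthogonal matrix of nearly maximal $\ell^4$-norm is near a signed permutation; our version omits one column.

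Lemma 3.1(iii) rests on the standard integration by parts for paths of bounded variation; see [9] for background. Lyons and Xu [12] also bound differences of signatures in terms of length and uniform distance.

Perturbation bounds without spectral gaps are known for orthogonally decomposable tensors [1, 14], and Cai and Li [5] treat perturbed joint block diagonalisation. Buchholz and Schölkopf [4] study ICA for independent sources under slightly nonlinear mixing. Bartels and Pinaud [2] prove a local error estimate for the kurtosis contrast with dependent sources. None of these results is used above.
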